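# The Information Cost of Statistical Estimators via Gaussian Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual information bounds control the risk of a randomized estimator by the information it retains about the sample. Tempering a posterior lowers this information and raises the risk. We ask how small the information can be at a given risk, and whether tempering is the best way to reduce it.

We prove a lower bound in terms of local Gaussian widths, valid for any estimator and any convex parameter set. When the metric entropy is of order $\varepsilon^{-p}$ with $p<2$, the least information compatible with a risk $\varepsilon^2$ is of order $\varepsilon^{-2p-2}/n$, and a fractional posterior attains it. This holds in sequence models, regression and density estimation. The threshold $p=2$ is sharp. Above it, the possible exponents of $1/\varepsilon$ fill the interval $[6,2p+2]$, and fractional posteriors can be polynomially suboptimal whatever the prior and the temperature. On Sobolev balls we obtain the exact constant.

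## 1 Introduction and Motivation

### 1.1 Mutual Information Bounds and Tempering

An estimator that retains little information about its sample cannot overfit. This principle underlies the bounds of Catoni (2007), Russo and Zou (2016) and Xu and Raginsky (2017). Khribch and Alquier (2024) adapted it to statistical inference. For a parameter $\theta$ drawn from any distribution depending on the sample $\mathcal S$, their mutual information (MI) bound controls the Rényi risk by a likelihood term and by $\mathcal I(\theta,\mathcal S)/n$.

They also compute this information for the mean of a $d$-dimensional Gaussian. With unit variance and in the limit of a flat prior, a draw from the fractional posterior at temperature $\alpha$ has $\mathcal I(\theta,\mathcal S)=\frac d2\log(1+\alpha)$. Its mean squared error is $d(1+1/\alpha)/n$. The temperature thus trades information against risk. In a general model, can another estimator make a better trade?

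### 1.2 Lower Bounds on the Information

Lower bounds on $\mathcal I(\theta,\mathcal S)$ are known for particular learning problems (Bassily et al., 2018; Brown et al., 2021; Livni, 2023). In estimation, Barnes and Özgür (2021) bound the Fisher information of a channel by its MI, and deduce a van Trees bound for a Gaussian mean in a cube. Aras et al. (2019) give Bayesian Cramér–Rao bounds for log-concave priors.

The closest work is that of Feldman, Lyu and Talwar (2026), who study the same quantity under the name of excess memorization. They establish the order $d^2/(n\varepsilon^2)$ for an unconstrained Gaussian mean, and tight orders for Bernoulli means, selection and rank-one PCA. Ngampruetikorn and Schwab (2022) compare Gibbs posteriors with the optimal information bottleneck in linear regression with a Gaussian parameter.

These arguments start from a specified prior. They extend to classes that contain a suitable cube, such as the usual smoothness classes. Minimax rates, by contrast, can be read from the metric entropy alone (Yang and Barron, 1999). We know of no such result for the information.

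### 1.3 Our Contributions

Let $\mathcal I_n(\varepsilon)$ be the least worst-case MI of an estimator with worst-case risk at most $\varepsilon^2$. Theorem 1 bounds it from below on an arbitrary convex set, and Theorem 2 bounds it from above by a fractional posterior. When the entropy is of order $\varepsilon^{-p}$, the answer depends on $p$.

- **For $p<2$, tempering is optimal on every convex set.** We have $\mathcal I_n(\varepsilon)\asymp\varepsilon^{-2p-2}/n$, without logarithmic factor, down to the minimax accuracy (Theorem 3).
- **For $p>2$, the entropy does not determine the cost.** There is a convex set on which it is $\varepsilon^{-6}/n$ up to a logarithm, and $6$ is the smallest possible exponent. On this set every fractional posterior needs at least the order $\min(1,\varepsilon^{-2p-2}/n)$ (Theorems 4 and 5).

Section 2 introduces the notation and the general lower bound. Section 3 states the matching results and the separation. Section 4 treats Sobolev balls, sparse vectors, regression and density estimation. The proofs are in Section 5, and Section 6 discusses the scope of the results.

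## 2 Notations and Preliminaries

The sample $\mathcal S=(X_1,\dots,X_n)$ is i.i.d. from $P_{\theta_0}$, in a dominated model indexed by a subset $\Theta$ of a separable Hilbert space $\mathbb H$. Unless stated otherwise, $\Theta$ is compact, convex and not a single point. We write $KL$ and $\mathcal D_t$ for the Kullback–Leibler and Rényi divergences, and
$$r_n(\theta)=\sum_{i=1}^n\log\frac{p_{\theta_0}(X_i)}{p_\theta(X_i)}.$$
The fractional posterior $\pi_{n,\alpha}\propto e^{-\alpha r_n}\pi$ minimizes $\rho\mapsto\alpha\mathbb E_\rho[r_n]+KL(\rho\|\pi)$.

A generalized posterior $\hat\rho$ is any Markov kernel from the sample to $\mathbb H$. With $\theta\sim\hat\rho$, put
$$\mathcal R_{\theta_0}(\hat\rho)=\mathbb E\|\theta-\theta_0\|^2,\qquad \mathcal I_{\theta_0}(\hat\rho)=\mathcal I(\theta,\mathcal S).$$
Theorem 1 of Khribch and Alquier (2024) states that, for $\hat\rho$ supported on the model and $t\in(0,1)$,
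$$n(1-t)\,\mathbb E\,\mathcal D_t(P_\theta\|P_{\theta_0})\le t\,\mathbb E\,r_n(\theta)+\mathcal I_{\theta_0}(\hat\rho).\tag{2.1}$$

**Definition 1.** The information cost of the accuracy $\varepsilon$ is
$$\mathcal I_n(\varepsilon)=\inf\Big\{\sup_{\theta_0\in\Theta}\mathcal I_{\theta_0}(\hat\rho):\ \sup_{\theta_0\in\Theta}\mathcal R_{\theta_0}(\hat\rho)\le\varepsilon^2\Big\},$$
with $\inf\emptyset=\infty$. We write $\mathcal I^{\rm frac}_n(\varepsilon)$ for the same infimum over fractional posteriors. Their prior and their temperature $\alpha\in(0,1]$ are arbitrary and may depend on $n$ and $\varepsilon$.

Let $\mathbb B(\theta,r)$ denote a closed ball, and $N(\varepsilon)$ the largest number of points of $\Theta$ at mutual distances greater than $\varepsilon$. The Gaussian width $\mathsf W(U)$ of a set $U$ is the supremum of $\mathbb E\max_{u\in F}\langle G,u\rangle$ over finite $F\subset U$, where $G$ is standard Gaussian on the span of $F$. We use two local widths:
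$$w(r)=\sup_{\theta_*\in\Theta}\mathsf W\big(\Theta\cap\mathbb B(\theta_*,r)\big),\qquad \omega(r)=\mathsf W\big((\Theta-\Theta)\cap\mathbb B(0,r)\big).$$
Always $w\le\omega$, and $\omega\le2w$ for symmetric sets. By convexity, $w(kr)\le kw(r)$ for $k\ge1$. The inequalities of Sudakov and Dudley (Giné and Nickl, 2016, Chapter 2) give, with universal constants,
$$\mathsf W(U)\ge c\,u\sqrt{\log|U|}\ \text{ for $u$-separated }U,\qquad \omega(\varepsilon)\le C\int_0^\varepsilon\sqrt{\log N(u)}\,du.\tag{2.2}$$

The lower bound needs scores that are sub-Gaussian given a design.

**Assumption 1.** There are a statistic $\mathcal Z$ whose law does not depend on the parameter, a Hilbertian seminorm $\|\cdot\|_{\mathcal Z}$ with $\mathbb E\|u\|_{\mathcal Z}^2\le\|u\|^2$, and scores $\dot\ell_\theta(u)$, linear in $u$, with the following properties. For bounded measurable $f$, the map $\theta\mapsto\mathbb E_\theta[f(\mathcal S)|\mathcal Z]$ agrees with a $C^1$ function on each polytope in $\Theta$. Its derivative in the direction $u$ is $\mathbb E_\theta[f\dot\ell_\theta(u)|\mathcal Z]$. Moreover, for a constant $\kappa$,
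$$\mathbb E_\theta\big[e^{\dot\ell_\theta(u)}\big|\mathcal Z\big]\le e^{n\kappa\|u\|_{\mathcal Z}^2/2}.$$

The basic example is the Gaussian sequence model $X_{i,j}=\theta_{0,j}+\xi_{i,j}$, with i.i.d. standard Gaussian noise and $\mathbb H=\ell_2$. There $\mathcal Z$ is trivial, $\dot\ell_\theta(u)=n\langle\bar X-\theta,u\rangle$ and $\kappa=1$. In this model we allow any prior on $\ell_2$.

**Theorem 1.** *Under Assumption 1, for every $\varepsilon>0$ with $\omega(\varepsilon)<\infty$ and every $r>0$,*
$$\mathcal I_n(\varepsilon)\ \ge\ \frac{\big(w(r)-5\,\omega(\varepsilon)\big)_+^4}{32\,\kappa\,n\,r^6}.$$

The theorem does not ask $\Theta$ to contain a cube or a ball. The proof builds a least favorable prior from the Gaussian process that defines the width.

## 3 Main Results

For the upper bound, we compare the divergences with the norm.

**Assumption 2.** There are $c_1,c_2>0$ such that, for all $\theta,\theta_0\in\Theta$ and $t\in(0,1)$,
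$$c_1\|\theta-\theta_0\|^2\le\mathcal D_{1/2}(P_\theta\|P_{\theta_0})\le KL(P_{\theta_0}\|P_\theta)\le c_2\|\theta-\theta_0\|^2,$$
$$t\,KL(P_{\theta_0}\|P_\theta)-(1-t)\mathcal D_t(P_\theta\|P_{\theta_0})\le c_2t^2\|\theta-\theta_0\|^2.\tag{3.1}$$

In the Gaussian sequence model it holds with $c_1=1/4$ and $c_2=1/2$. We use a uniform prior on a net, as in Ghosal et al. (2000).

**Theorem 2.** *Let Assumption 2 hold, and let $\pi$ be uniform on a maximal $\varepsilon$-separated set $E\subset\Theta$. Let $D\ge1$ satisfy $|E\cap\mathbb B(\theta_0,k\varepsilon)|\le e^{k^2D}$ for all $\theta_0\in\Theta$ and all integers $k\ge1$. If $\alpha=16D/(c_1n\varepsilon^2)<1/2$, then, for every $\theta_0\in\Theta$,*
$$\mathcal R_{\theta_0}(\pi_{n,\alpha})\le C_1\varepsilon^2,\qquad \mathcal I_{\theta_0}(\pi_{n,\alpha})\le\frac{1024\,c_2C_1}{c_1^2}\,\frac{D^2}{n\varepsilon^2},\qquad C_1=\frac{2c_2}{c_1}+\frac14.$$

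One can always take $D=1+\log N(\varepsilon)$. One can also take a multiple of the local dimension $d(\varepsilon)=(w(\varepsilon)/\varepsilon)^2$. Combining the two theorems gives the following.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(i) Suppose that $10\,\omega(\varepsilon)\le w(C_0\varepsilon)<\infty$. If $n\varepsilon^2\ge Cd(\varepsilon)$, then*
$$\mathcal I_n(\varepsilon)\asymp\mathcal I_n^{\rm frac}(\varepsilon)\asymp\frac{d(\varepsilon)^2}{n\varepsilon^2}.$$
*All the constants depend only on $C_0,\kappa,c_1,c_2$.*

*(ii) Suppose that $\log N(u)\asymp u^{-p}$ as $u\to0$, with $0<p<2$. For small $\varepsilon$ and $n\varepsilon^{2+p}\ge C$,*
$$\mathcal I_n(\varepsilon)\asymp\mathcal I_n^{\rm frac}(\varepsilon)\asymp\frac{1}{n\,\varepsilon^{2p+2}}.$$

*(iii) Without any regularity of the entropy, define*
$$p=\limsup_{\varepsilon\to0}\frac{\log\log N(\varepsilon)}{\log(1/\varepsilon)},\qquad \tau=\limsup_{\varepsilon\to0}\frac{\log\inf_n n\,\mathcal I_n(\varepsilon)}{\log(1/\varepsilon)}.$$
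*If $p>0$, then $2\min(p,2)+2\le\tau\le2p+2$.*

*The lower bounds in (i) and (ii) hold for every $n$.*

**Remark 1.** In case (ii), the minimax risk is of order $n^{-2/(2+p)}$ (Yang and Barron, 1999). Every estimator attaining this rate therefore has a worst-case MI of order at least $n^{p/(2+p)}$. Thus the term $\mathcal I(\theta,\mathcal S)/n$ of the MI bound cannot be made uniformly negligible with respect to the risk.

### 3.1 Beyond the Threshold

The gap in (iii) for $p>2$ is real. We show this in the Gaussian sequence model, with canonical basis $(e_j)$. We begin with an obstruction that no choice of prior removes.

**Theorem 4.** *In the Gaussian sequence model, let $\Theta$ be any set containing the segments $\{te_j:0\le t\le41\varepsilon\}$ for $j=1,\dots,d$. Then, for a universal $c>0$,*
$$\mathcal I_n^{\rm frac}(\varepsilon)\ge c\,\min\Big\{1,\frac{\log^2d}{n\varepsilon^2}\Big\}.$$

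Other estimators escape this bound. Consider the compact convex set
$$\Theta^{(p)}=\Big\{\theta:\sum_{j\ge1}|\theta_j|/\sigma_j\le1\Big\},\qquad \sigma_j=(1+\log j)^{-1/p}.$$

**Theorem 5.** *Let $p>2$ and $\Theta=\Theta^{(p)}$. Then $\log N(\varepsilon)\asymp\varepsilon^{-p}$ and, for small $\varepsilon$ and $n\varepsilon^{2+p}\ge C$,*
$$\mathcal I_n(\varepsilon)\asymp\frac{1}{n\,\varepsilon^6\log^{4/p}(1/\varepsilon)},\qquad \mathcal I_n^{\rm frac}(\varepsilon)\gtrsim\min\Big\{1,\frac1{n\,\varepsilon^{2p+2}}\Big\}.$$
*The lower bounds hold for every $n$.*

At $\varepsilon=n^{-1/(2p+2)}$, every fractional posterior uses an amount of information bounded away from zero, whereas $O(n^{-(p-2)/(p+1)})$ suffices. For $p\ge4$, the minimax rate itself is attained by an estimator whose MI tends to zero uniformly on $\Theta^{(p)}$.

## 4 Applications

### 4.1 Sobolev Balls

Consider the Gaussian sequence model on $S_b(L)=\{\theta:\sum_jj^{2b}\theta_j^2\le L\}$, whose entropy exponent is $p=1/b$. Here tempering is optimal including the constant.

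**Theorem 6.** *For all $b,L>0$, as $\varepsilon\to0$ and $n\varepsilon^{2+1/b}\to\infty$,*
$$\mathcal I_n(\varepsilon)\sim\mathcal I_n^{\rm frac}(\varepsilon)\sim\frac{b\,\big((b+1)L\big)^{1/b}}{2(b+1)}\cdot\frac{1}{n\,\varepsilon^{2+2/b}}.$$

The optimal prior has the shape found by Pinsker (1980). Related constants are known when the budget bears on the precision of the measurements (Belitser, 2016) or on the number of bits storing the estimator (Zhu and Lafferty, 2018).

**Remark 2.** For $p>2$ and $2\le q\le p$, the product $\Theta^{(p)}\times S_{1/q}(1)$ has entropy of order $\varepsilon^{-p}$ and $\tau=2q+2$. Indeed, risks and informations add when the factors are estimated separately, and the lower bound in the proof of Theorem 6 holds for every $n$. So every exponent allowed by Theorem 3(iii) occurs.

### 4.2 Sparse Vectors

**Corollary 1.** *In the Gaussian model, let $\Theta$ be the nonconvex set of vectors of $\mathbb R^d$ with at most $s$ nonzero entries. If $n\varepsilon^2\ge Cs\log(ed/s)$, then $\mathcal I_n(\varepsilon)\asymp s^2/(n\varepsilon^2)$, with universal constants.*

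At the minimax rate, this cost is $s/\log(ed/s)$, which decreases with $d$. By comparison, Feldman, Lyu and Talwar (2026) show that top-$s$ selection costs a factor $\log^2(d/s)$. Estimation pays no such factor.

### 4.3 Regression

Let $X_i=(Z_i,Y_i)$ with $Z_i\sim\mu$ and $\mathbb H=L_2(\mu)$, and suppose that $|\theta|\le\Lambda$ for all $\theta\in\Theta$. Take $\mathcal Z=(Z_1,\dots,Z_n)$ and $\|u\|_{\mathcal Z}^2=n^{-1}\sum_iu(Z_i)^2$. Write $\ell=\log(p_{\theta_0}/p_\theta)$ and $\Delta=\theta-\theta_0$. The left-hand side of (3.1) equals
$$t\,\mathbb E\ell+\log\mathbb Ee^{-t\ell}\ \le\ \mathbb E[e^{-t\ell}-1+t\ell]\ \le\ \frac{t^2}2\int\ell^2\max(p_{\theta_0},p_\theta).\tag{4.1}$$

With standard Gaussian noise, Assumption 1 holds with $\kappa=1$. Assumption 2 follows from $\mathbb E\ell=\|\Delta\|^2/2$, from $\mathbb Ee^{-t\ell}=\mathbb Ee^{-t(1-t)\Delta(Z)^2/2}$ and from $|\Delta|\le2\Lambda$.

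In logistic regression with log-odds $\theta(Z)$, Hoeffding's lemma gives $\kappa=1/4$. Assumption 2 follows from (4.1), from $|\ell|\le|\Delta(Z)|$, and from the upper and lower bounds on the second derivative of $\log(1+e^u)$ on $[-\Lambda,\Lambda]$.

Theorem 3 therefore applies to both models. For example, take the closed class of shallow ReLU networks with $\ell_1$-bounded outer weights on the unit ball of $\mathbb R^d$, $d\ge2$, with a uniform design. It has $p=2d/(d+3)<2$ (Siegel and Xu, 2024). Its information cost is thus of order $\varepsilon^{-2-4d/(d+3)}/n$.

### 4.4 Density Estimation

Densities have no design to condition on, but one can be introduced by rejection sampling.

**Corollary 2.** *Let $\mu$ be a probability measure, and let $\Theta\subset L_2(\mu)$ be a compact convex set of densities with $1/\Lambda\le\theta\le\Lambda$. Then Theorem 3(ii) holds for i.i.d. observations with density $\theta_0$.*

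## 5 Gaussian Integration by Parts and Proofs

### 5.1 Scores and Information

We first record a conditional form of the inequality of Barnes and Özgür (2021).

**Lemma 1.** *Under Assumption 1, let $u=u(\theta,\mathcal Z)$ be bounded, with values in a finite-dimensional space of directions. Then*
$$\mathbb E\,\dot\ell_{\theta_0}(u)\le\sqrt{2n\kappa\,\mathcal I_{\theta_0}(\hat\rho)\,\mathbb E\|u\|_{\mathcal Z}^2}.$$

*Proof.* Let $t>0$. If $\theta$ and $\mathcal S$ were independent given $\mathcal Z$, then $\exp(t\dot\ell_{\theta_0}(u)-t^2n\kappa\|u\|_{\mathcal Z}^2/2)$ would have mean at most one. The Donsker–Varadhan formula therefore gives
$$t\,\mathbb E\dot\ell_{\theta_0}(u)\le\mathcal I(\theta,\mathcal S\,|\,\mathcal Z)+t^2n\kappa\,\mathbb E\|u\|_{\mathcal Z}^2/2.$$
Since $\mathcal Z$ is a function of $\mathcal S$, the chain rule bounds the conditional information by $\mathcal I(\theta,\mathcal S)$. We conclude by optimizing in $t$. ∎

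### 5.2 Proof of Theorem 1

Let $\hat\rho$ have risk at most $\varepsilon^2$ and information at most $\iota$ on $\Theta$. Fix $\theta_*\in\Theta$ and a finite set $F\subset\Theta\cap\mathbb B(\theta_*,r)$ containing $\theta_*$. Let $K$ be the convex hull of $F-\theta_*$, and identify its span with $\mathbb R^k$. Let $G,G'$ be independent standard Gaussian vectors of $\mathbb R^k$.

**Step 1: the prior.** Let $\Phi(g)$ maximize $\langle g,\cdot\rangle$ over $F-\theta_*$, with ties broken in a fixed order. Then $\mathbb E\langle G,\Phi(G)\rangle=\mathsf W(F)$. Put
$$\Psi(g)=\mathbb E\,\Phi\big(g/2+\sqrt3\,G'/2\big),$$
and let $H(g)$ be the Jacobian matrix of $\Psi$. The map $\Psi$ takes its values in $K$ by convexity, and it is smooth with bounded derivatives.

If $\Phi=\sum_m\Phi_m$ is the Hermite expansion of $\Phi$, then $\Psi=\sum_m2^{-m}\Phi_m$. Hence
$$\mathbb E\langle G,\Psi(G)\rangle=\mathsf W(F)/2.\tag{5.1}$$
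On the component of degree $m$, first and second derivatives multiply the squared $L_2$ norm by $m$ and $m(m-1)$. Since $m^24^{-m}\le1/4$ and $\|\Phi\|\le r$,
$$\mathbb E\|H\|_{HS}^2+\sum_l\mathbb E\|\partial_lH\|_{HS}^2=\sum_mm^24^{-m}\,\mathbb E\|\Phi_m\|^2\le r^2/4.\tag{5.2}$$

Set $\theta_0=\theta_*+\Psi(G)\in\Theta$, draw the sample under $\theta_0$, and draw $\theta\sim\hat\rho$. The design $\mathcal Z$ is independent of $G$. Let $h$ be the projection of $\theta-\theta_*$ onto $K$. Then $\|h\|\le r$ and $\mathbb E\|\Psi(G)-h\|^2\le\varepsilon^2$.

**Step 2: the estimation error carries little width.** Put $U=(K-K)\cap\mathbb B(0,\varepsilon)$ and $V=\max_{u\in U}\langle G,u\rangle$, so that $\mathbb EV\le\omega(\varepsilon)$. The Gaussian Poincaré inequality and the symmetry of $U$ give
$${\rm Var}(V)\le\max_{u\in U}\|u\|^2\le\tfrac\pi2(\mathbb EV)^2.$$
The vector $\Delta=\Psi(G)-h$ lies in $K-K$, so $\Delta/\max(1,\|\Delta\|/\varepsilon)$ lies in $U$. By Cauchy–Schwarz,
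$$\mathbb E\langle G,\Delta\rangle\le\mathbb E\big[\max(1,\|\Delta\|/\varepsilon)\,V\big]\le\sqrt{2+\pi}\;\omega(\varepsilon)\le\tfrac52\,\omega(\varepsilon).\tag{5.3}$$

**Step 3: the estimator is weakly correlated with $G$.** For a bounded $C^1$ vector field $v$ with bounded derivative, write $\delta(v)=\langle G,v\rangle-{\rm div}\,v$. For bounded $C^1$ functions $f$ with bounded gradient, Gaussian integration by parts gives (Nualart, 2006, Section 1.3)
$$\mathbb E[f\,\delta(v)]=\mathbb E\langle\nabla f,v\rangle,\qquad \mathbb E\,\delta(v)^2\le\mathbb E\|v\|^2+\sum_l\mathbb E\|\partial_lv\|^2.\tag{5.4}$$

A direct integration by parts would involve the operator norm of $H$, which may be too large. We therefore treat its large singular directions separately. Let $\Gamma$ be the positive semidefinite matrix with $u^\top\Gamma u=\|u\|_{\mathcal Z}^2$, so that $\mathbb E\Gamma\preceq I$. For $\lambda>0$, define
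$$A=\lambda\Gamma^{1/2}H,\qquad B=(I+A^\top A)^{-1},\qquad M=I-B=A^\top AB.$$
We have $\|B\|_{op}\le1$ and $\|AB\|_{op}\le1/2$. Since $\partial_lM=B(\partial_lA^\top A+A^\top\partial_lA)B$,
$$\|M\|_{HS}\le\|A\|_{HS},\qquad\|\partial_lM\|_{HS}\le\|\partial_lA\|_{HS}.\tag{5.5}$$

At a fixed design, let $f(g)=\mathbb E[h\,|\,\mathcal Z,G=g]$. As $G_j=\delta(Be_j)+\delta(Me_j)$,
$$\mathbb E\langle G,h\rangle=\sum_j\mathbb E[f_j\,\delta(Be_j)]+\sum_j\mathbb E[f_j\,\delta(Me_j)].$$

By Assumption 1, $\langle\nabla f_j,v\rangle=\mathbb E[h_j\dot\ell_{\theta_0}(Hv)\,|\,\mathcal Z,G]$. By (5.4) and linearity of the score, the first sum equals $\mathbb E\,\dot\ell_{\theta_0}(HBh)$. Moreover,
$$\|HBh\|_{\mathcal Z}=\|ABh\|/\lambda\le r/(2\lambda).$$
Lemma 1, applied at each value of $G$, bounds the first sum by $r\sqrt{2n\kappa\iota}/(2\lambda)$.

For the second sum, we use $\|f\|\le r$, Cauchy–Schwarz, (5.4) and (5.5). It is at most
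$$r\Big(\mathbb E\|A\|_{HS}^2+\sum_l\mathbb E\|\partial_lA\|_{HS}^2\Big)^{1/2}\le\lambda r^2/2.$$
The last inequality uses (5.2), $\mathbb E\Gamma\preceq I$, and the independence of $\Gamma$ and $G$. Optimizing in $\lambda$, we obtain
$$\mathbb E\langle G,h\rangle\le(2n\kappa\iota\,r^6)^{1/4}.\tag{5.6}$$

Combining (5.1), (5.3) and (5.6) gives $\mathsf W(F)\le5\omega(\varepsilon)+2(2n\kappa\iota r^6)^{1/4}$. It remains to take the supremum over $F$ and $\theta_*$. ∎

### 5.3 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Write $\mathcal R$ and $\mathcal I$ for the risk and the information of $\pi_{n,\alpha}$ at $\theta_0$.

We bound $\mathcal R$ by localization, following Catoni (2007) and Khribch and Alquier (2024). Put $\gamma=c_1n\alpha/2=8D/\varepsilon^2$. Let $\nu(\theta)=e^{-\gamma\|\theta-\theta_0\|^2}/\Sigma$ be the localized prior on $E$. Summing over shells,
$$\Sigma\le e^D+\sum_{k\ge2}e^{k^2D-8(k-1)^2D}\le e^D+\sum_{k\ge2}e^{-k^2D}\le e^{2D}.$$
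Therefore
$$\mathcal I\le\mathbb E\,KL(\pi_{n,\alpha}\|\nu)\le\mathbb E\,KL(\pi_{n,\alpha}\|\pi)-\log|E|+\gamma\mathcal R+2D.$$
Comparing $\pi_{n,\alpha}$ with the Dirac mass at a point of $E$ within $\varepsilon$ of $\theta_0$ gives
$$\alpha\,\mathbb E\,r_n(\theta)+\mathbb E\,KL(\pi_{n,\alpha}\|\pi)\le\alpha nc_2\varepsilon^2+\log|E|.$$
Since $\alpha<1/2$,
$$(1-\alpha)\mathcal D_\alpha(P_\theta\|P_{\theta_0})=\alpha\mathcal D_{1-\alpha}(P_{\theta_0}\|P_\theta)\ge\alpha c_1\|\theta-\theta_0\|^2.$$
Inequality (2.1) at $t=\alpha$ now yields $2\gamma\mathcal R\le\alpha nc_2\varepsilon^2+\gamma\mathcal R+2D$. This is $\mathcal R\le C_1\varepsilon^2$.

Next, compare $\pi_{n,\alpha}$ with its average $\bar\rho$ over the sample. Since $\mathbb E\,KL(\pi_{n,\alpha}\|\pi)=\mathcal I+KL(\bar\rho\|\pi)$, we get
$$\mathcal I\le\alpha n\,\mathbb E\,KL(P_{\theta_0}\|P_\theta)-\alpha\,\mathbb E\,r_n(\theta),$$
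an inequality that also follows from Aminian et al. (2021). We double it and use (2.1) at $t=2\alpha$ to eliminate $\mathbb E\,r_n(\theta)$. By (3.1),
$$\mathcal I\le n\,\mathbb E\big[2\alpha KL(P_{\theta_0}\|P_\theta)-(1-2\alpha)\mathcal D_{2\alpha}(P_\theta\|P_{\theta_0})\big]\le4c_2\alpha^2n\mathcal R.$$
Substituting the value of $\alpha$ ends the proof. ∎

**Lemma 2.** *Let Assumption 1 hold, and let $0<q<2$, $0<\eta\le1$ and $a>0$. Suppose that $\log N(u)\le au^{-q}$ for all $u>0$, and that $\log N(r)\ge\eta ar^{-q}$. Then, for some $c,c'>0$ depending only on $q$ and $\eta$,*
$$\mathcal I_n(cr)\ge c'a^2r^{-2q-2}/(\kappa n).$$

*Proof.* Put $r'=(2/\eta)^{1/q}r$. The set $\Theta$ is covered by $N(r')\le\exp(\eta ar^{-q}/2)$ balls of radius $r'$ centered in $\Theta$. One of them contains at least $\exp(\eta ar^{-q}/2)$ points of an $r$-separated set. By (2.2),
$$w(r')\gtrsim\sqrt a\,r^{1-q/2},\qquad\omega(cr)\lesssim\sqrt a\,(cr)^{1-q/2}.$$
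For $c$ small enough, $10\,\omega(cr)\le w(r')$, and Theorem 1 applies at the radius $r'$. ∎

*Proof of Theorem 3.* All the upper bounds use Theorem 2 at the scale $\varepsilon'=\varepsilon/\sqrt{C_1}\le\varepsilon$.

(i) The hypothesis forces $C_0>1$ and $\varepsilon<{\rm diam}\,\Theta$. Thus $\Theta$ contains a segment of length $\varepsilon$, and $d(\varepsilon)\ge1/(2\pi)$. Theorem 1 at $r=C_0\varepsilon$ gives the lower bound. By (2.2),
$$\log|E\cap\mathbb B(\theta_0,k\varepsilon')|\lesssim w(k\varepsilon')^2/\varepsilon'^2\le C_1k^2d(\varepsilon),$$
so we may take $D\asymp d(\varepsilon)$.

(ii) Apply Lemma 2 with $q=p$ and $r=\varepsilon/c$, and take $D=1+\log N(\varepsilon')$.

(iii) The same choice of $D$ gives $\tau\le2p+2$. For the lower bound, fix $0<q<\min(p,2)$. For a polytope $K\subset\Theta$ with packing numbers $N_K$, the quantity $a_K=\sup_uu^q\log N_K(u)$ is finite. Since $q<p$, it tends to infinity along some sequence of polytopes.

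Choose $r_K$ with $r_K^q\log N_K(r_K)\ge a_K/2$. As $u^q\log N(u)$ is bounded on every interval $[u_0,\infty)$ with $u_0>0$, we have $r_K\to0$. The cost on $\Theta$ is at least the cost on $K$. So Lemma 2, applied to $K$, gives $n\mathcal I_n(cr_K)\gtrsim r_K^{-2q-2}$ for all $n$. Hence $\tau\ge2q+2$. ∎

### 5.4 Proof of Theorem 4

The idea is that a fractional posterior with little information must be concentrated, while following the truth along $d$ directions forces it to keep some mass in each of them.

Put $\beta=n\alpha$. At $\bar X=x$, the fractional posterior is
$$Q_x(d\theta)\propto e^{\beta\langle\theta,x\rangle-\beta\|\theta\|^2/2}\,\pi(d\theta).$$
The series $\langle\theta,x\rangle$ converges almost surely, and the normalizer is almost surely positive and finite because $\alpha\le1$. Write $\bar X=\theta_0+W$ and $\bar Q_{\theta_0}=\mathbb E\,Q_{\theta_0+W}$.

Suppose that the risk is at most $\varepsilon^2$ and the information at most $\iota$ on $\Theta$, where $0<\iota\le1/1600$. Put $T=\sqrt{n\iota}$. It suffices to show that $\log d\le C\varepsilon T$.

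**Step 1: concentration.** Fix $\theta_0$ and let $f(x,\theta)=dQ_x/d\bar Q_{\theta_0}$. Draw $X,X'$ from the law of $\bar X$ and $\theta,\theta'$ from $\bar Q_{\theta_0}$, all independently. The squared Hellinger distance is at most the Kullback–Leibler divergence, so $\mathbb E(\sqrt{f(X,\theta)}-1)^2\le\iota$. With probability at least $1-1/400$, we thus have $|\sqrt f-1|\le20\sqrt\iota\le1/2$, and hence $|\log f|\le80\sqrt\iota$.

The prior and the normalizers cancel in the identity
$$\log\frac{f(X,\theta)f(X',\theta')}{f(X',\theta)f(X,\theta')}=\beta\langle\theta-\theta',X-X'\rangle.$$
The right-hand side is therefore at most $320\sqrt\iota$ in absolute value, with probability at least $0.99$. Given $\theta$ and $\theta'$, it is a centered Gaussian with variance $2\beta^2\|\theta-\theta'\|^2/n$. If $\|\theta-\theta'\|>400T/\beta$, its absolute value exceeds $320\sqrt\iota$ with conditional probability at least $1/2$. It follows that
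$$\mathbb P\big(\|\theta-\theta'\|>400T/\beta\big)\le0.02.$$
Markov's inequality also gives $\bar Q_{\theta_0}(\mathbb B(\theta_0,8\varepsilon))\ge0.98$. So each $\bar Q_{\theta_0}$ gives mass at least $0.98$ to some ball of radius
$$s=\min\{400T/\beta,\ 8\varepsilon\}.$$

**Step 2: the radius $s$ is not too small.** Fix $j\le d$ and put $F_t(u)=\bar Q_{te_j}(\theta_j>u)$ for $0\le t\le41\varepsilon$. Lemma 1, with the directions $\pm(\mathbf 1\{\theta_j>u\}-1/2)e_j$, gives $|\partial_tF_t(u)|\le T$.

Let $u\le32\varepsilon$ satisfy $F_0(u)\le0.02$. Since $F_{41\varepsilon}(u)\ge0.98$, there is a $t(u)\in[0,41\varepsilon]$ with
$$F_{t(u)}(u)=\tfrac12,\qquad F_{t(u)}(u+2s)\le0.02.\tag{5.7}$$
The second inequality holds because the ball of Step 1 must meet $\{\theta_j\le u\}$.

Apply this to the levels $u_l=8\varepsilon+2sl$, for integers $0\le l\le12\varepsilon/s$. For $l<l'$, the function $t\mapsto F_t(u_{l'})$ is at most $0.02$ at $t(u_l)$ and equals $1/2$ at $t(u_{l'})$. The times $t(u_l)$ are therefore at least $0.48/T$ apart, and $0.48\lfloor12\varepsilon/s\rfloor\le41\varepsilon T$. As $12\varepsilon/s\ge1$, we obtain
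$$\varepsilon/s\le15\,\varepsilon T.\tag{5.8}$$

**Step 3: mass in every direction.** Let $U_0=\mathbb B(a,s)$ satisfy $\bar Q_0(U_0)\ge0.98$. It meets $\mathbb B(0,8\varepsilon)$, so $\|a\|\le16\varepsilon$. For $j\le d$, apply (5.7) at $u=a_j+2s$, and put $t=t(u)$. The set $U_j=\{a_j+2s<\theta_j\le a_j+4s\}$ then has $\bar Q_{te_j}(U_j)\ge0.48$.

Since $Q_{W+te_j}(d\theta)\propto e^{\beta t\theta_j}Q_W(d\theta)$, and $\theta_j\ge a_j-s$ on $U_0$,
$$e^{5\beta ts}\,Q_W(U_j)\ \ge\ Q_W(U_0)\,Q_{W+te_j}(U_j)\ \ge\ Q_W(U_0)+Q_{W+te_j}(U_j)-1.$$
We take expectations and use $t\le41\varepsilon$ and $\beta s\le400T$. This gives $\bar Q_0(U_j)\ge0.46\,e^{-C\varepsilon T}$. On the other hand,
$$\sum_{j=1}^d\bar Q_0(U_j)\le\frac{\mathbb E_{\bar Q_0}\|\theta-a\|^2}{4s^2}\le\frac{(17\varepsilon)^2}{4s^2}.$$
With (5.8), we conclude that $d\le C'(\varepsilon T)^2e^{C\varepsilon T}\le e^{C''\varepsilon T}$. ∎

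### 5.5 Other Proofs

The next two lemmas concern the Gaussian sequence model, with an arbitrary $\Theta$. The first is the van Trees argument of Barnes and Özgür (2021), written for a general prior.

**Lemma 3.** *Let $\psi$ be Lipschitz on $\mathbb R^k$, with compact support in $\Theta\cap\mathbb R^k$ and $\int\psi^2=1$. With $J=4\int\|\nabla\psi\|^2$,*
$$2n\,\mathcal I_n(\varepsilon)\ge k^2/\varepsilon^2-J.$$
*In particular, if $[-t,t]^k\subset\Theta$ and $kt^2\ge20\varepsilon^2$, then $\mathcal I_n(\varepsilon)\ge k^2/(4n\varepsilon^2)$.*

*Proof.* Take an estimator with risk at most $\varepsilon^2$ and information at most $\iota$. Let $h$ be its projection onto the convex hull of the support of $\psi$, and let $g(\theta_0)=\mathbb E_{\theta_0}h$. Integration by parts gives
$$k=\int\psi^2\,{\rm div}\,g+2\int\psi\,\langle g-\theta_0,\nabla\psi\rangle.$$
Let $v$ and $v'$ be the variance and the squared bias of $h$, averaged under $\psi^2$, so that $v+v'\le\varepsilon^2$. Since ${\rm div}\,g=\mathbb E\,\dot\ell_{\theta_0}(h-g)$, Lemma 1 and Cauchy–Schwarz give
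$$k\le\sqrt{2n\iota v}+\sqrt{Jv'}\le\varepsilon\sqrt{2n\iota+J}.$$
On the cube, take $\psi\propto\prod_j\cos(\pi\theta_j/(2t))$, for which $J=\pi^2k/t^2$. ∎

The estimator that outperforms tempering thresholds each coordinate and then rounds it at random. Random rounding is familiar from replicable algorithms (Impagliazzo et al., 2022).

**Lemma 4.** *Let $\mathcal J$ be a finite set of indices, with thresholds $t_j\ge4/\sqrt n$. There is a $\hat\rho$ such that, for every $\theta_0\in\ell_2$,*
$$\mathcal R_{\theta_0}(\hat\rho)\le\sum_{j\notin\mathcal J}\theta_{0,j}^2+\sum_{j\in\mathcal J}\Big[21\min(\theta_{0,j}^2,t_j^2)+\frac{62}ne^{-nt_j^2/16}\Big],$$
$$\mathcal I_{\theta_0}(\hat\rho)\le\sum_{j\in\mathcal J}\frac5{nt_j^2}\Big[\mathbf 1\{|\theta_{0,j}|\ge t_j/2\}+2e^{-nt_j^2/8}\Big].$$

*Proof.* Let $\phi(y)=\cos(\pi y/2)\mathbf 1\{|y|\le1\}$. For $j\in\mathcal J$, put $v_j={\rm sign}(\bar X_j)(|\bar X_j|/t_j-1)_+$. Independently over $j$, output $\theta_j=mt_j$ with probability $\phi(v_j-m)^2$, for $m\in\mathbb Z$. These probabilities sum to one. Set the other coordinates to zero. Then $|\theta_j-\bar X_j|\le2t_j$ for $j\in\mathcal J$, and $\theta_j=0$ when $|\bar X_j|\le t_j$.

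Write $W_j=\bar X_j-\theta_{0,j}$. If $|\theta_{0,j}|\ge t_j/2$, the risk of the coordinate is at most $(2t_j+n^{-1/2})^2\le21\min(\theta_{0,j}^2,t_j^2)$. Otherwise, the error equals $|\theta_{0,j}|$ when $|W_j|\le t_j/2$, and is at most $5|W_j|$ when $|W_j|>t_j/2$. Cauchy–Schwarz gives
$$25\,\mathbb E\big[W_j^2\mathbf 1\{|W_j|>t_j/2\}\big]\le25\sqrt6\,e^{-nt_j^2/16}/n,$$
which proves the risk bound.

The informations of the coordinates add, by independence. That of coordinate $j$ is $\sum_m{\rm Ent}(\phi(v_j-m)^2)$, where ${\rm Ent}(f)=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. The logarithmic Sobolev inequality of Gross (1975) states that ${\rm Ent}(f^2)\le\frac2n\mathbb Ef'^2$ under $\mathcal N(\theta_{0,j},1/n)$. Since $\sum_m\phi'(v-m)^2=\pi^2/4$ almost everywhere, this information is at most
$$\frac{\pi^2}{2nt_j^2}\,\mathbb P(|\bar X_j|>t_j).$$
The Gaussian tail bound ends the proof. ∎

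*Proof of Theorem 5.* The entropy is computed in Appendix A. The bound on $\mathcal I_n^{\rm frac}$ is Theorem 4 with $d=\#\{j:\sigma_j\ge41\varepsilon\}$, for which $\log d\asymp\varepsilon^{-p}$.

For the lower bound on $\mathcal I_n$, take $k=\lfloor\sigma^2_{\lceil\varepsilon^{-2}\rceil}/(20\varepsilon^2)\rfloor$ and $t=\sigma_k/k$. Then $[-t,t]^k\subset\Theta^{(p)}$ and $kt^2\ge20\varepsilon^2$. Lemma 3 applies, with $k\asymp\varepsilon^{-2}\log^{-2/p}(1/\varepsilon)$.

For the upper bound, suppose that $n\varepsilon^{2+p}\ge32$. We use Lemma 4 with $\mathcal J=\{j:\sigma_j\ge\varepsilon\}$ and $t_j=\varepsilon^2/\sigma_j$. Since $p>2$,
$$nt_j^2\ge32\,\varepsilon^{2-p}\sigma_j^{-2}\ge32\,\sigma_j^{-p}=32(1+\log j),$$
so that $\sum_je^{-nt_j^2/16}\le1$. On $\Theta^{(p)}$, we have $\sum_{j\notin\mathcal J}\theta_{0,j}^2\le\varepsilon^2$ and $\sum_j|\theta_{0,j}|t_j\le\varepsilon^2$. The risk is thus at most $24\varepsilon^2$.

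In the information bound, $t_j^{-2}\le\varepsilon^{-4}$. The exponential terms and the indices $j\le1/\varepsilon$ therefore contribute $O(\varepsilon^{-5}/n)$. For $j>1/\varepsilon$,
$$\frac{\mathbf 1\{|\theta_{0,j}|\ge t_j/2\}}{t_j^2}\le\frac{2|\theta_{0,j}|}{t_j^3}\le\frac{2}{\varepsilon^6\log^{4/p}(1/\varepsilon)}\cdot\frac{|\theta_{0,j}|}{\sigma_j}.$$
We sum over $j$, and finally replace $\varepsilon$ by $\varepsilon/5$. ∎

*Proof of Corollary 1.* The set contains every cube $[-t,t]^s$, so Lemma 3 gives the lower bound. If $n\varepsilon^2\ge16s\log(ed/s)$, take $t_j=\varepsilon/\sqrt s$ for $j\le d$ in Lemma 4. Then $de^{-nt_j^2/16}\le s/e$. The risk is at most $23\varepsilon^2$ and the information at most $10s^2/(n\varepsilon^2)$. Replace $\varepsilon$ by $\varepsilon/5$. ∎

*Proof of Theorem 6.* Let $k=\lceil((b+1)L/\varepsilon^2)^{1/(2b)}\rceil$. The claimed value is equivalent to $\frac b{b+1}k^2/(2n\varepsilon^2)$.

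For the upper bound, put $\lambda_j=(1-(j/k)^b)_+$ and $s=\sum_j\lambda_j\sim bk/(b+1)$. Take the centered Gaussian product prior with variances $\lambda_j/(n\alpha(1-\lambda_j))$. A draw from $\pi_{n,\alpha}$ has independent coordinates $\mathcal N(\lambda_j\bar X_j,\lambda_j/(n\alpha))$. Hence
$$\mathcal R_{\theta_0}\le Lk^{-2b}+\frac sn+\frac s{n\alpha},\qquad\mathcal I_{\theta_0}=\frac12\sum_j\log(1+\alpha\lambda_j)\le\frac{\alpha s}2.$$
Here $Lk^{-2b}\sim\varepsilon^2/(b+1)$ and $s/n=o(\varepsilon^2)$. The risk bound thus equals $\varepsilon^2$ for some $\alpha\sim k/(n\varepsilon^2)\to0$, and $\alpha s/2$ is then equivalent to the claimed value.

For the lower bound, fix $0<\eta<1/2$. Put $A_k=\sum_{j\le k}j^b$ and $q(\theta)=\sum_{j\le k}j^{2b}\theta_j^2/L$. Let $\psi_0^2$ be the centered Gaussian product density on $\mathbb R^k$ with variances $(1-2\eta)L/(A_kj^b)$. Then
$$4\int\|\nabla\psi_0\|^2=\frac{A_k^2}{(1-2\eta)L}.$$
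Under $\psi_0^2$, the variable $q$ has mean $1-2\eta$ and variance at most $2k^b/A_k\to0$.

The cutoff $\chi=\min(1,(1-q)_+/\eta)$ is supported in $S_b(L)$. It satisfies $\int\psi_0^2\chi^2\to1$ and $\|\nabla\chi\|\le2k^b/(\eta\sqrt L)=o(A_k)$. For $\psi\propto\psi_0\chi$, we therefore have
$$J\le\frac{(1+o(1))A_k^2}{(1-2\eta)L}=\frac{(1+o(1))\,k^2}{(1-2\eta)(b+1)\varepsilon^2}.$$
We apply Lemma 3 and let $\eta\to0$. ∎

*Proof of Corollary 2.* We have $|\ell|\le\Lambda|\theta-\theta_0|$. Moreover, $\mathcal D_{1/2}$ dominates the squared Hellinger distance, and the chi-square divergence dominates $KL$. With (4.1), Assumption 2 holds for $c_1=1/(4\Lambda)$ and $c_2=\Lambda^3$. Theorem 2 gives the upper bound.

For the lower bound, consider $m=\lceil16\Lambda n\rceil$ observations from the binary regression model
$$Z_i\sim\mu,\qquad\mathbb P(Y_i=1\,|\,Z_i)=\theta_0(Z_i)/(2\Lambda).$$
Given $Z_i$, the $i$-th score in the direction $u$ is centered and lies in an interval of length at most $2\Lambda|u(Z_i)|$. By Hoeffding's lemma, Assumption 1 holds with $\kappa=\Lambda^2$.

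Given the labels, the points $Z_i$ with $Y_i=1$ are i.i.d. with density $\theta_0$. Their number is binomial with mean at least $8n$. By Chernoff's bound, it is less than $n$ with probability at most $e^{-3n}$. In that case, output a fixed element of $\Theta$. Otherwise, run a given density estimator on the first $n$ of these points.

This increases the risk by at most $\Lambda^2e^{-3n}$. It increases the information by at most the entropy of the failure indicator, which is at most $2e^{-3n/2}\le1/n$. So, when $n\varepsilon^2\ge\Lambda^2$, Lemma 2 in the regression model at the accuracy $2\varepsilon$ gives
$$\mathcal I_n(\varepsilon)+1/n\gtrsim\varepsilon^{-2p-2}/m.$$
For small $\varepsilon$, the term $1/n$ is negligible. If instead $n\varepsilon^2<\Lambda^2$, then, for small $\varepsilon$, the minimax lower bound of Yang and Barron (1999) shows that no estimator has risk $\varepsilon^2$, and $\mathcal I_n(\varepsilon)=\infty$. ∎

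## 6 Discussion

### 6.1 The Effective Sample Size

In Theorem 3(i), the effective sample size $n\alpha$ is of order $d(\varepsilon)/\varepsilon^2$, and the information is of order $\alpha\,d(\varepsilon)$. Keeping only $n\alpha$ observations would allow the same accuracy. But the lower bound, applied at that sample size, shows that any such estimator uses information of order at least $d(\varepsilon)$. Tempering therefore improves on subsampling by the factor $\alpha$, and no estimator improves on it further.

### 6.2 Convexity and the Threshold

Convexity cannot be weakened to star-shapedness. For any $p>0$, the union of the segments $[0,\sigma_j]e_j$ has entropy of order $\varepsilon^{-p}$. Lemma 4, with $t_j=\varepsilon$ on $\{j:\sigma_j\ge\varepsilon\}$, shows that its cost is only $O(1/(n\varepsilon^2))$ once $n\varepsilon^{2+p}\ge C$.

In the proof of Theorem 1, convexity keeps the smoothed map $\Psi$ inside the model. This use of the Ornstein–Uhlenbeck semigroup is borrowed from the geometry of Banach spaces. The threshold $p=2$ also appears there, in the comparison of entropy and volume numbers (Milman and Pisier, 1987).

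### 6.3 What Remains Open

Our results concern the worst case over a well-specified model. At $p=2$, they give the exponent $\tau=6$ but not the logarithmic factors. For $p>2$, they give the exact range of $\tau$, but we do not know which geometric quantity determines it. Finally, Theorem 4 saturates at a constant amount of information, and does not compare fractional posteriors with other estimators under large budgets.

## Appendix A: The Entropy of $\Theta^{(p)}$

Estimates of this type are due to Carl, Kyrezi and Pajor (1999). We include the short argument. The points $\sigma_je_j$ with $\sigma_j\ge\varepsilon$ are $\varepsilon$-separated, so $\log N(\varepsilon)\gtrsim\varepsilon^{-p}$.

Conversely, let $\mathcal J_m=\{j:2^{-m-1}<\sigma_j\le2^{-m}\}$ for $m\ge0$, so that $\log(2|\mathcal J_m|+1)\lesssim2^{mp}$. On this block, an element of $\Theta^{(p)}$ has $\ell_1$ norm at most $2^{-m}$. By Maurey's sampling argument, such vectors are covered at radius $u$ by $(2|\mathcal J_m|+1)^{\lceil4^{-m}/u^2\rceil}$ balls.

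Fix $l$. Replace the blocks $m\ge l$ by zero, at a cost of at most $2^{-l}$. Cover each block $m<l$ at the radius $2^{-l-(l-m)(p-2)/4}$. The total radius is $O(2^{-l})$, and the logarithm of the number of balls is at most a constant times
$$2^{lp}\sum_{m<l}2^{-(l-m)(p-2)/2}\lesssim2^{lp}.$$
Hence $\log N(\varepsilon)\lesssim\varepsilon^{-p}$. ∎
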